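# Limit law of the over-fitting of Gaussian units under Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $k$ Gaussian units is fitted by least squares to $n$ samples of Gaussian noise at random inputs in a $d$-dimensional cube. For $k=1$, Hagiwara and Fukumizu showed that the fitted width parameter tends to zero in probability. In this article, for every $k$ and $d$ and every positive continuous input density, we obtain the joint limit law of the widths, the centers, the sizes of the amplitudes and the training error. Each width parameter has exact order $n^{-2/d}$, and the fitted units are asymptotically independent. The degree of over-fitting is $k(2\log n+d\log\log n)$ plus a term whose limit law does not depend on the input density. For one unit, we also give a rate for the width that holds for arbitrary distinct inputs.**

## I. Introduction

A penalty for model selection has to offset the decrease in the squared error that a network gains by fitting noise. This decrease is called the degree of over-fitting. It is bounded in probability for regular models and, under suitable conditions, for networks with compact parameter sets [5]. For unrestricted networks with redundant units, it can grow at least like $\log n$ [3][4].

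Hagiwara and Fukumizu [1] (see also [2]) asked which parameters produce this growth. For one Gaussian unit trained on Gaussian noise, they showed that the fitted width parameter falls below any fixed $\tau>0$ with probability tending to one. Their theorem gives no rate. For $k$ units, they recalled the lower bound $2k\log n$ and left the source of over-fitting open, because nearly dependent units can also form sharp outputs.

In this article, we answer both questions for positive continuous input densities. Each of the $k$ fitted width parameters, multiplied by $n^{2/d}$, converges in law to a positive finite variable, which we describe by a Poisson process. The fitted units are asymptotically orthogonal, so near dependence plays no part. The degree of over-fitting $T_n$ satisfies

$$T_n-k(2\log n+d\log\log n)\ \Rightarrow\ -2\sum_{j=1}^k\log(\Gamma_j/\kappa_d), \tag{1}$$

where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$ and $\kappa_d$ depends only on $d$.

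The closest limit laws that we know concern scan statistics with one window. Gumbel laws for box windows on a lattice are given in [6][7]. In one dimension, the optimal box contains of order $\log n$ samples [8]. Smooth windows of unknown scale are treated in [9][10], with a lower limit on the scale. Our widths are unrestricted, and an optimal unit effectively covers a bounded number of irregularly placed inputs, so a white noise approximation does not apply. Several units can also cancel each other. We control cancellation by an inequality in the spirit of the Remez and leverage score bounds for exponential sums [11][12]. Our Poisson approximation adapts the block scheme of [7] to random inputs.

Section II fixes the framework, and Section III states two upper bounds. Section IV derives the main theorem and a consequence for the generalization error. Section V concludes, and the Appendix contains the remaining proofs.

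## II. Framework of least squares estimation

Let $X_1,\dots,X_n\in D=[-K,K]^d$, and let $\mathbf Y=(Y_1,\dots,Y_n)$ be standard Gaussian and independent of $\mathbf X=(X_1,\dots,X_n)$. Except in Theorem 2 and Corollary 2, we assume the following.

*Assumption 1:* The inputs are i.i.d. with a density $p$ that is continuous and positive on $D$.

For fixed $k$, a network is a function

$$f=\sum_{j=1}^k c_jg_{\theta_j},\qquad g_\theta(x)=\exp\{-\|x-a\|^2/(2s^2)\},\quad \theta=(a,s),$$

with $c_j\in\mathbf R$, $s>0$ and $a\in[-M,M]^d$. Here $M\ge K$, and $M=\infty$ is allowed. The width parameter of [1] is $b_0=s^2$. Write $f(\mathbf X)=(f(X_i))_{i\le n}$ and

$$S(\theta)=\|g_\theta(\mathbf X)\|^2,\qquad v(\theta)=g_\theta(\mathbf X)/\sqrt{S(\theta)},\qquad Z(\theta)=\langle\mathbf Y,v(\theta)\rangle .$$

Keeping only the largest term of $S(\theta)$ gives

$$v_i(\theta)\le\exp\Big\{-\big(\|X_i-a\|^2-\min_h\|X_h-a\|^2\big)/(2s^2)\Big\}. \tag{2}$$

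For $\Theta=(\theta_1,\dots,\theta_k)$, let $P_\Theta$ be the orthogonal projection on the span of the $v(\theta_j)$, and put $T(\Theta)=\|P_\Theta\mathbf Y\|^2$. The degree of over-fitting is

$$T_n=\sup_\Theta T(\Theta)=\|\mathbf Y\|^2-\inf_f\|\mathbf Y-f(\mathbf X)\|^2 .$$

The infimum need not be attained. We therefore let $\widehat f$, with parameters $\widehat c_j$ and $\widehat\theta_j=(\widehat a_j,\widehat s_j)$, be any estimator that comes within $o_P(1)$ of it. Then

$$T(\widehat\Theta)=T_n-o_P(1),\qquad \|\widehat f(\mathbf X)-P_{\widehat\Theta}\mathbf Y\|=o_P(1). \tag{3}$$

We write $\ell=\log n$ and $\beta_n=2\ell+d\log\ell$. If the inputs are distinct, we can center the units at the inputs with the $k$ largest $Y_i^2$ and let the widths tend to zero. This gives the known bound (cf. [3][4])

$$T_n\ge k(2\ell-\log\ell)-O_P(1). \tag{4}$$

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

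## III. Probabilistic upper bounds for the degree of over-fitting

Put $\sigma=\lceil\ell^\alpha\rceil$ for a constant $\alpha>0$. We call $\Theta$ *separated* if $s_j\le\sigma n^{-1/d}$ for all $j$, and the centers lie in $D$ at distance at least $K/\sigma$ from its boundary and from each other.

*Theorem 1:* There is $\alpha=\alpha(d,k)$ such that

$$\mathbf P\Big(\sup_{\Theta\text{ not separated}}T(\Theta)>2k\ell-2k\log\ell\Big)\to0.\qquad\square$$

The proof is in the Appendix. We fix this $\alpha$ from now on. Comparison with (3) and (4) gives the following.

*Corollary 1:* $\widehat\Theta$ is separated with probability tending to one. □

The second bound, also proved in the Appendix, needs no assumption on the inputs.

*Theorem 2:* Let $M<\infty$. For any fixed inputs in $D$, any $n\ge3$, $0<\tau\le1$ and $u\ge2$,

$$\mathbf P\Big(\sup_{\theta:\,s^2\ge\tau}|Z(\theta)|>u\Big)\le C\tau^{-d/2}\sqrt\ell\;u^de^{-u^2/2},$$

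where $C$ depends only on $d,K,M$. □

For $u^2=2\ell-\log\ell-y$ and $\tau=An^{-2/d}\ell^{1+2/d}$ with $y,A>0$, the bound is at most $CA^{-d/2}e^{y/2}$. Using (4), and taking first $y$ and then $A$ large, we obtain a rate.

*Corollary 2:* Let $k=1$ and $M<\infty$. For arbitrary distinct inputs, and hence for every input distribution without atoms,

$$\widehat s^{\,2}=O_P\big(n^{-2/d}(\log n)^{1+2/d}\big).\qquad\square$$

Some condition on ties is necessary: if all inputs coincide, all widths fit equally well.

## IV. Over-fitting behavior of Gaussian units

### A. Theoretical result

We first define the limit. Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbf R^d$, and put

$$S_\lambda=\sum_{\xi\in\Pi_\lambda}e^{-\|\xi\|^2}.$$

Give each $\xi\in\Pi_\lambda$ the probability $e^{-\|\xi\|^2}/S_\lambda$. Let $\Delta_\lambda$ be the square root of the determinant of the covariance matrix of $(\xi,\|\xi\|^2)\in\mathbf R^{d+1}$ under these probabilities. It is positive almost surely. Define a measure on $D\times(0,\infty)^2$ and its total mass by

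$$\mu(E)=\frac1{d\,\pi^{1+d/2}}\int_D\int_0^\infty\mathbf E\big[\Delta_\lambda1_E(\zeta,\lambda,S_\lambda)\big]\frac{d\lambda}{\lambda^2}\,p(\zeta)\,d\zeta,$$

$$\kappa_d=\frac1{d\,\pi^{1+d/2}}\int_0^\infty\mathbf E[\Delta_\lambda]\frac{d\lambda}{\lambda^2}. \tag{5}$$

The *mark* of a unit is $m(\theta)=(a,\ np(a)s^d,\ S(\theta))$. Let $\mathbf H_n$ be the set of $\theta$ such that $s\le\sigma n^{-1/d}$ and $a$ lies in a cube of the grid $n^{-1/d}\mathbf Z^d$ contained in $D$. For large $n$, it contains every unit of a separated $\Theta$. The next statement is proved in the Appendix.

*Proposition 1:* We have $0<\kappa_d<\infty$, and the following hold.

(a) If $\varphi$ is bounded, measurable and $\mu$-almost everywhere continuous, then

$$\mathbf P\big(Z^2(\theta)\le\beta_n+\varphi(m(\theta))\text{ for all }\theta\in\mathbf H_n\big)\to\exp\Big\{-\int e^{-\varphi/2}d\mu\Big\}.$$

(b) Fix $y$. The probability that $Z^2>\beta_n-y$ at two points of $\mathbf H_n$ with $K/\sigma\le\|a-a'\|\le\delta$ tends to zero as $n\to\infty$ and then $\delta\to0$. □

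Let us pass from single units to the network. With probability tending to one, every point of $D$ is within $\ell^2n^{-1/d}$ of an input, by a union bound over a grid. Given two centers of a separated $\Theta$, each input is at distance at least $K/(2\sigma)$ from one of them. By (2), the Gram matrix of the $v(\theta_j)$ is then $I+O(n^{-2})$. Since $\|\mathbf Y\|^2=O_P(n)$,

$$\sup_{\Theta\text{ separated}}\Big|T(\Theta)-\sum_jZ^2(\theta_j)\Big|=o_P(1). \tag{6}$$

By (3) and Corollary 1, we also have

$$\widehat c_j\,S(\widehat\theta_j)^{1/2}=Z(\widehat\theta_j)+o_P(1). \tag{7}$$

Let $\Xi$ be the Poisson process of pairs (height, mark) with intensity $\frac12e^{-x/2}dx\otimes\mu$. Its heights, in decreasing order, are $-2\log(\Gamma_j/\kappa_d)$. Its marks are i.i.d. with law $\mu/\kappa_d$ and independent of the heights. Take any finite partition of the mark space into sets with $\mu$-null boundaries. By (a) for step functions, the suprema of $Z^2-\beta_n$ over the corresponding parts of $\mathbf H_n$ converge jointly to the maximal heights of $\Xi$ over these sets.

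Divide $D$ into $N\ge k$ congruent cubes. Let $J_i$ be the supremum of $Z^2-\beta_n$ over the points of $\mathbf H_n$ with center in the $i$th cube, and choose a point attaining it within $1/n$. The marks whose center is within $\delta$ of a face of a cube have $\mu$-measure $O(\delta)$. Letting $\delta\to0$ in the convergence above, we see that all chosen centers are farther than $K/\sigma$ from the faces with probability tending to one. Any $k$ of the chosen points then form a separated $\Theta$. Hence (3), (6) and Corollary 1 give

$$\sum_j\big(Z^2(\widehat\theta_j)-\beta_n\big)\ge(\text{sum of the $k$ largest }J_i)-o_P(1). \tag{8}$$

With probability tending to one, each term on the left is at most $\max_iJ_i=O_P(1)$. Thus each term is also bounded below in probability. By (b), the $\widehat a_j$ lie in $k$ different cubes, except on an event whose limiting upper probability $\epsilon_N$ tends to zero as $N\to\infty$.

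The limits of the $J_i$ are independent and continuous, so they have no ties. Outside the exceptional event, and with probability tending to one, (8) therefore forces the fitted units to occupy the $k$ best cubes and to attain the corresponding $J_i$ within $o_P(1)$.

Now refine the cubes by any finite partition of the mark space with $\mu$-null boundaries. The finite limiting suprema again have no ties, so each fitted unit has its mark in the best part of its cube. Up to the error $\epsilon_N$, the heights of the fitted units and the parts containing their marks thus converge to those of the top points of $\Xi$ in its $k$ best cubes. As $N\to\infty$, these are the $k$ highest points of $\Xi$ with probability tending to one. Together with (6) and (7), this proves our main theorem.

*Theorem 3:* Let $k,d\ge1$ and let Assumption 1 hold. Number the fitted units in decreasing order of $Z^2(\widehat\theta_j)$. Let $(A_j,\Lambda_j,\Sigma_j)$ be i.i.d. with law $\mu/\kappa_d$ and independent of $(\Gamma_j)$. Then

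$$\Big(Z^2(\widehat\theta_j)-\beta_n,\ \ \widehat a_j,\ \ n^{2/d}\widehat s_j^{\,2},\ \ \frac{\widehat c_j^{\,2}}{2\log n}\Big)_{j\le k}\Rightarrow\Big(-2\log\frac{\Gamma_j}{\kappa_d},\ \ A_j,\ \ \Big(\frac{\Lambda_j}{p(A_j)}\Big)^{2/d},\ \ \frac1{\Sigma_j}\Big)_{j\le k}.$$

Moreover, $T_n=\sum_jZ^2(\widehat\theta_j)+o_P(1)$, so (1) holds jointly with this convergence. □

The center $A_j$ has density $p$ and is independent of $(\Lambda_j,\Sigma_j)$, whose law depends only on $d$. The density of $\Lambda_j$ is proportional to $\lambda^{-2}\mathbf E[\Delta_\lambda]$, which is positive on $(0,\infty)$. Consequently,

$$\mathbf P\big(\max_j\widehat s_j^{\,2}\ge\tau_n\big)\to0\quad\text{if and only if}\quad n^{2/d}\tau_n\to\infty .$$

The conclusion of [1, Theorem 2] is the case of $k=1$ and constant $\tau_n$. For $k=1$, (1) reads

$$\mathbf P(T_n\le2\log n+d\log\log n+x)\to\exp(-\kappa_de^{-x/2}).$$

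Theorem 3 also locates the critical penalty. Suppose that $\gamma_n$ per unit is added to the squared error, and that at most $k$ units are allowed. The empty network is then selected with probability tending to one if and only if $\gamma_n-\beta_n\to\infty$.

### B. Generalization error

In a regular model, $n$ times the excess generalization error is asymptotically equal to the degree of over-fitting. This fails for Gaussian units.

*Corollary 3:* Let $\mathcal E_n=\int\widehat f^{\,2}p\,dx$ and $W_j=\pi^{d/2}\Lambda_j/\Sigma_j$. Then

$$n\mathcal E_n/(2\log n)\Rightarrow W_1+\dots+W_k .$$

For every $t>0$ we have $\mathbf EW_1^t=\infty$, and hence $\mathbf E(n\mathcal E_n/\log n)^t\to\infty$.

**Proof.** For separated $\Theta$, we have $\int g_{\theta_j}^2p\,dx=\pi^{d/2}s_j^dp(a_j)(1+o(1))$ uniformly, and the cross integrals are smaller than any power of $n$. Theorem 3 gives the convergence.

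For small $\lambda$, put $\rho=\lambda^{-1/d}$. Take balls of radius $c/\rho$, with $c$ small, around the $d+2$ points $\rho e_1,\dots,\rho e_d,-\rho e_1,\sqrt{\rho^2+1}\,e_1$. Consider the event that $\Pi_\lambda$ has one point in each ball, has no other point of norm at most $2\rho$, and its remaining points contribute at most $e^{-\rho^2}$ to $S_\lambda$. By independence and Markov's inequality, it has probability at least $c\lambda^{2(d+2)}$.

On this event $S_\lambda\le Ce^{-\rho^2}$, and each of the $d+2$ points has weight at least $c$. Their vectors $(1,\xi,\|\xi\|^2)$ have determinant of modulus at least $c\rho^d$, so $\Delta_\lambda\ge c$ by the Cauchy–Binet formula. Thus

$$\lambda^{-2}\mathbf E[\Delta_\lambda(\lambda/S_\lambda)^t]\ge c\lambda^C\exp(t\lambda^{-2/d}),$$

which is not integrable at zero. The last claim follows from Fatou's lemma. □

## V. Conclusions and future works

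We determined the limit law of a network of Gaussian units trained on Gaussian noise. The network splits into $k$ distant units, each on the scale of the spacing of the inputs, and each contributes $2\log n+d\log\log n+O_P(1)$ to the degree of over-fitting.

The limit law requires Assumption 1 and fixed $k$. For general distinct inputs, we have only the bound of Corollary 2 for one unit. We have no closed form for the integral (5). Our results concern global minimization on pure noise, and the extensions to gradient training and to a nonzero true function remain open.

## Appendix

Let $N(\epsilon,V)$ be the Euclidean covering number of $V$, with centers in $V$. The first lemma is a variant of a bound of Talagrand [13]. We prove it because we need it for small $A$.

*Lemma 1:* Let $V\subset\mathbf R^n$ consist of unit vectors and let $u\ge2$. If $N(\epsilon,V)\le A\epsilon^{-\gamma}$ for $0<\epsilon\le1/u$, then

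$$\mathbf P\big(\sup_{v\in V}|\langle\mathbf Y,v\rangle|>u\big)\le C_\gamma Au^{\gamma-1}e^{-u^2/2}.$$

**Proof.** By symmetry, we may drop the absolute value. Take minimal nets $V_r$ of radius $\epsilon_r=2^{-r}/u$, $r\ge0$, and give each $v\in V_r$, $r\ge1$, a parent $v'\in V_{r-1}$ within $\epsilon_{r-1}$. Put $u_r=u-(3/4)^r/u$.

If the supremum exceeds $u$, so does the value at some net point. Following its ancestors, either a point of $V_0$ has value above $u_0$, or some $v\in V_r$ has $\langle\mathbf Y,v\rangle>u_r$ and $\langle\mathbf Y,v'\rangle\le u_{r-1}$. In the second case, with $\rho=\langle v,v'\rangle\ge1-\epsilon_{r-1}^2/2$,

$$\langle\mathbf Y,v'-\rho v\rangle\le u_{r-1}-\rho u_r\le-\epsilon_{r-1}b_r,\qquad b_r=\tfrac14(3/2)^{r-1}-\tfrac12 .$$

The left side is independent of $\langle\mathbf Y,v\rangle$ and has variance at most $\epsilon_{r-1}^2$. The total probability is thus at most

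$$Au^\gamma\,\mathbf P(Y_1>u-1/u)\Big(1+\sum_{r\ge1}2^{r\gamma}e^{-(b_r)_+^2/2}\Big).$$

The series converges, and $\mathbf P(Y_1>u-1/u)\le Cu^{-1}e^{-u^2/2}$. □

**Proof of Theorem 2.** Put $w_i=v_i(\theta)^2$, $\bar x=\sum w_iX_i$ and $h=-\sum w_i\log w_i\in[0,\ell]$. Primes refer to a second parameter $\theta'$. Since $s^2\log w_i=2\langle a,X_i\rangle-\|X_i\|^2+\text{const}$, expanding $\sum_i(w_i-w_i')(s^2\log w_i-s'^2\log w_i')$ gives

$$s^2\,\mathrm{KL}(w'\|w)+s'^2\,\mathrm{KL}(w\|w')=2\langle a-a',\bar x-\bar x'\rangle+(s^2-s'^2)(h-h').$$

Each Kullback–Leibler divergence is at least $\|v-v'\|^2$. For $s^2\in[t,2t]$ with $t\le1$, we use Minty's device [14] of adding dual variables and set

$$\Phi(\theta)=\big((a+\bar x)/\sqrt t,\ \ \sqrt\ell\,s^2/t+h/\sqrt\ell\big).$$

The inequality $4\langle x,y\rangle\le\|x+y\|^2$ yields $\|v-v'\|\le\|\Phi(\theta)-\Phi(\theta')\|$. The range of $\Phi$ lies in a box with $d$ sides $C/\sqrt t$ and one side $3\sqrt\ell$. These vectors therefore have covering number at most $Ct^{-d/2}\sqrt\ell\,\epsilon^{-d-1}$ for $\epsilon\le1$.

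For $s\ge1$, the vector $v$ is a $C$-Lipschitz function of the bounded parameter $(a/s^2,1/s^2)$, which gives $C\epsilon^{-d-1}$. Sum over $t=2^i\tau\le1$ and apply Lemma 1. □

We need two lemmas for Theorem 1. Their constants do not depend on the amplitudes, so they allow arbitrary cancellation.

*Lemma 2:* Let $f=\sum_{j\le k}c_je^{q_j}$, where the $q_j$ are real polynomials of degree at most two with $|q_j''|\le A_j/2$ and $A_j=\max(1,|q_j'(0)|)$. For some $c=c(k)>0$, the set $\{t\in[-1,1]:|f(t)|\ge c|f(0)|\}$ has measure at least $c$.

**Proof.** Let $L_j=A_j^{-1}(d/dt-q_j')$. Acting on $Pe^{q_i}$ with $P$ a polynomial, it raises the degree of $P$ by at most one, and lowers it if $i=j$. Apply $L_1$ once, $L_2$ twice, and so on up to $L_k$, applied $2^{k-1}$ times. This produces functions $f_0=f,f_1,\dots,f_N=0$, where $N=2^k-1$.

In the same way, each $f_r'$ is annihilated by a bounded number of these operators. By Rolle's theorem, it vanishes identically or has a bounded number of zeros. So $f_r$ has at most $C$ monotone pieces, and $\int_{\{|f_r|\le b\}}|f_r'|\le Cb$ for all $b>0$.

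Put $\delta=1/(2N)$, and suppose that $|f|\le b$ on $[-1,1]$ outside a set of measure $\delta$. We have $|f_{r+1}|\le|f_r'|+\frac32|f_r|$. By Markov's inequality and induction, $|f_0|,\dots,|f_r|\le Cb$ outside a set of measure $(r+1)\delta$. Hence there are $t_-<0<t_+$ in $[-1,1]$ at which all $|f_r|$ are at most $Cb$.

On $I=[t_-,t_+]$, we have $f_r'=q_j'f_r+A_jf_{r+1}$ for some $j$. If $A_j>1$, then $|q_j'|\ge A_j/2$, so $|f_r|\le2|f_{r+1}|$ at an interior maximum of $|f_r|$. If $A_j=1$, then $|q_j'|\le3/2$ and Gronwall's inequality applies. In both cases,

$$\sup_I|f_r|\le C\big(b+\sup_I|f_{r+1}|\big).$$

Descending from $f_N=0$ gives $|f(0)|\le Cb$. If $f(0)\ne0$, this is impossible for $b=|f(0)|/(2C)$. □

*From now on, all lengths are multiplied by $n^{1/d}$.* The inputs become $x_i=n^{1/d}X_i$ in $D_n=[-K_n,K_n]^d$, where $K_n=Kn^{1/d}$, and $(a,s)$ denotes the rescaled parameter. The quantities $v,Z,S$ are unchanged. The intensity of the inputs lies between two positive constants.

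For $x,y\in D_n$, put $\rho_l(x,y)=\min(|x_l-y_l|,\,K_n-|x_l|)$, where $l$ indexes coordinates.

*Lemma 3:* Let $f$ be a network, let $\bar a_j$ be the point of $D_n$ nearest to $a_j$, and let $y_j\in D_n$ satisfy $\|y_j-\bar a_j\|_\infty\le\sigma_j:=\max(1,s_j)$. Put $V(x)=\min_j\prod_l\rho_l(x,y_j)$. If $x\in D_n$ and $V(x)>2^d$, then

$$\operatorname{vol}\{x'\in D_n:|f(x')|\ge c|f(x)|\}\ge cV(x),\qquad c=c(d,k)>0 .$$

**Proof.** Put $r=\min_j\max\{\sigma_j,\max_l\rho_l(x,y_j)\}$ and $h_l=\min(r,K_n-|x_l|)$. The index attaining $r$ shows that $\prod h_l\ge V(x)$, so $r>2$. Let $e$ be uniform on $\prod[-h_l,h_l]$, and put $\delta=1/(8kd)$. The exponents of $t\mapsto f(x+\delta te)$ satisfy

$$|q_j''|\le\delta^2dr^2/s_j^2,\qquad|q_j'(0)|=\delta|\langle x-a_j,e\rangle|/s_j^2 .$$

If $r\le2\sigma_j$, then $s_j\ge r/2$, and so $|q_j''|\le1/2$.

If $r>2\sigma_j$, some $l$ has $\rho_l(x,y_j)\ge r$. Then $h_l=r$ and $|x_l-a_{jl}|\ge|x_l-\bar a_{jl}|\ge r/2$. Conditioning on the other coordinates of $e$, we get $|\langle x-a_j,e\rangle|\ge r^2/(4k)$ except with probability $1/(2k)$. This inequality implies $|q_j''|\le|q_j'(0)|/2$.

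Thus Lemma 2 applies with probability at least $1/2$. By Fubini's theorem, there is $t$ with $c\le|t|\le1$ such that $|f(x+\delta te)|\ge c|f(x)|$ with probability at least $c$. These points lie in $D_n$ and fill a volume at least $c\prod h_l$. □

**Proof of Theorem 1.** We use three standard facts.

- A network is computed by a fixed number of arithmetic operations and exponentials, so the class of networks has finite pseudo-dimension [15, Theorem 8.14]. In particular, the sets $\{|f|\ge t\}$ form a VC class.
- For a VC class, with probability tending to one, every member whose expected number of inputs is at least $C\ell$ contains at least half that number. This follows from the relative deviation inequality [16, Chapter 4].
- The vectors $f(\mathbf X)$ from a class of finite pseudo-dimension with $|f(x_i)|\le F_i$ have covering number at most $C(\|F\|/\epsilon)^\gamma$ for $\epsilon<\|F\|$. Here $C$ and $\gamma$ depend only on the pseudo-dimension [17, Theorem 2.6.7].

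Call $(y_1,\dots,y_k)\in(\mathbf Z^d\cap D_n)^k$ a *label* of $\Theta$ if it satisfies the condition in Lemma 3. On the event in the second fact, Lemma 3 gives $\|f(\mathbf X)\|^2\ge cV(x_i)f(x_i)^2$ whenever $V(x_i)\ge C\ell$. So every network with this label and $\|f(\mathbf X)\|=1$ satisfies

$$f(x_i)^2\le F_i^2:=C\sum_j\psi(x_i,y_j),\qquad\psi(x,y)=\min\Big(1,\ \ell\Big/\prod_l\rho_l(x,y)\Big).$$

Each $\rho_l$, as a function of $x_l$, has at most four pieces of slope $\pm1$. Hence $\operatorname{vol}\{x\in D_n:\prod_l\rho_l\le w\}\le Cw\ell^{d-1}$ for $w\ge1$. Summing over $O(\ell)$ dyadic values of $w$ gives $\int_{D_n}\psi(x,y)dx\le C\ell^{d+1}$. By Chernoff's bound and a union over the $O(n)$ lattice points, with probability tending to one $\|F\|^2\le C\ell^{d+1}$ for all labels.

Fix inputs with these properties and put $u^2=2k\ell-2k\log\ell$. By the third fact and Lemma 1, the probability that $T(\Theta)>u^2$ for some $\Theta$ with a given label is at most $C\ell^{(d+2)\gamma/2+k}n^{-k}$.

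It remains to count labels for $\Theta$ that are not separated. If $s_j>\sigma$, we choose $y_j\in\sigma\mathbf Z^d$. For the other units, we choose $\|y_j-\bar a_j\|_\infty\le1$. Then some $y_j$ lies in $\sigma\mathbf Z^d$, or within $CK_n/\sigma$ of the boundary, or within $CK_n/\sigma$ of another $y_{j'}$. There are $O(n^k/\sigma)$ such labels. The choice $\alpha=(d+2)\gamma/2+k+1$ completes the proof. □

Two more lemmas are needed for Proposition 1.

*Lemma 4:* Let $V$ be a set of vectors $v(\theta)$, let $F_i>0$ and $0<\eta\le1$. Suppose that, on $V$, $v_i\le F_i$ for all $i$ and $v_i\le\eta F_i$ outside a fixed set $I$ of at most $d+1$ indices. With $B=\sum F_i^{2/3}$,

$$N(\epsilon,V)\le CB^{3(d+2)/2}(\eta+\epsilon)\epsilon^{-d-1},\qquad0<\epsilon\le1 .$$

**Proof.** Take a maximal $\epsilon$-separated subset of $V$, of size $N$. Multiply it by the numbers $1-h\epsilon/2$, $0\le h\le\lfloor1/\epsilon\rfloor$. Since $\|tv-t'v'\|^2=(t-t')^2+tt'\|v-v'\|^2$, we obtain at least $N/\epsilon$ vectors that are $\epsilon/2$-separated. Each has coordinates $\exp\langle\omega,(1,x_i,\|x_i\|^2)\rangle$ for some $\omega\in\mathbf R^{d+2}$.

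Put $\delta_i=\epsilon F_i^{1/3}/(2\sqrt B)$. Consider the half-spaces of $\omega$ on which coordinate $i$ is at least $h\delta_i$. Here $h\ge1$ runs over the integers with $h\delta_i\le F_i$ if $i\in I$, and with $h\delta_i\le\eta F_i$ if $i\notin I$. There are at most $H=2B^{3/2}/\epsilon$ half-spaces, and at most $\eta H$ have $i\notin I$. Since $\sum\delta_i^2=\epsilon^2/4$, our vectors have distinct patterns of membership.

By Pajor's lemma [18], the number of patterns is at most the number of shattered subfamilies, that is, those on which all patterns occur. A shattered family of half-spaces in $\mathbf R^{d+2}$ has at most $d+2$ members. No two of them share an index $i$, since they would be nested. A shattered family of size $d+2$ thus uses an index outside $I$. As $H\ge1$, we get $N/\epsilon\le CH^{d+1}+\eta H^{d+2}$. □

*Lemma 5:* Let $\Omega\subset\mathbf R^{d+1}$ be a compact box. Let $r_n$ and $r$ be smooth positive correlation functions near $\Omega$, with $r_n\to r$ in $C^2(\Omega\times\Omega)$. Suppose that $r<1$ off the diagonal and that $G(\theta)=\nabla_1\nabla_2r(\theta,\theta)$ is positive definite. Let $Z_n$ be a centered Gaussian field with covariance $r_n$, and let $\varphi_n$ converge uniformly to a continuous $\varphi$. For a finite union $E\subset\Omega$ of nondegenerate closed boxes,

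$$n\,\mathbf P(Z_n^2>\beta_n+\varphi_n\text{ somewhere on }E)\to\pi^{-1-d/2}\int_Ee^{-\varphi/2}\sqrt{\det G}\,d\theta. \tag{9}$$

For two boxes with disjoint interiors, the probability of an exceedance in both is $o(1/n)$.

**Proof.** For a field $Z$ with the fixed covariance $r$, the tail theorem for locally stationary fields ([19]; see [7, Theorem 5], with index $2$) states that

$$\mathbf P\big(\max_EZ>u\big)\sim(2\pi)^{-1-d/2}u^de^{-u^2/2}\int_E\sqrt{\det G}\,d\theta\qquad(u\to\infty).$$

We have $1-r\ge c\|\theta-\theta'\|^2$ and $|r_n-r|\le o(1)\|\theta-\theta'\|^2$. So, for fixed $\epsilon\in(0,1)$ and large $n$,

$$(1-\epsilon)r+\epsilon r^2\le r_n\le(1-\epsilon)r+\epsilon .$$

The outer functions are correlations with matrices $(1+\epsilon)G$ and $(1-\epsilon)G$. By Slepian's inequality, the same tail formula holds for $Z_n$ along any $u_n\to\infty$.

Since $r_n>0$, the variance of $Z_n(\theta)-Z_n(\theta')$ is at most $2$. By the Borell–TIS inequality, the probability that $\max Z_n>u$ and $\min Z_n<-u$ is at most $e^{-(2u-C)^2/4}$, which is negligible. Taking $u^2=\beta_n+x$ proves (9) for $\varphi_n\equiv x$.

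This limit is additive in $E$, so inclusion–exclusion gives the last assertion for constant levels, and hence for bounded ones. For general $\varphi_n$, divide $E$ into small boxes, bound $\varphi_n$ above and below by constants on each, and use Bonferroni's inequalities. □

**Proof of Proposition 1.** We say that variables have *bounded moments* if each moment is bounded uniformly in large $n$ and in the other indices. Below, $u^2=\beta_n+x$ with $x$ fixed, so that $u^de^{-u^2/2}\le Ce^{-x/2}/n$ for large $n$. We fix $L\ge2$ and treat $s\ge L$, $s\le1/L$ and $1/L\le s\le L$ separately.

*Step 1: the inputs.* For $o\in D_n$ and $1\le r\le\sigma$, let $R(o,r)$ be the least integer $t\ge d$ such that at least $(d+1)r^d$ inputs lie within $tr$ of $o$. Put

$$U(o,r)=r^{-d}\sum_i(1+\|x_i-o\|/r)^{-d-1}.$$

The ball of radius $tr$ about $o$ either contains $D_n$ or has expected count at least $c(tr)^d$. Chernoff's bound gives $\mathbf P(R>t)\le Ce^{-ct^d}$. The variable $U$ is a sum of independent $[0,1]$-valued variables and has bounded mean. So $R$ and $U$ have bounded moments.

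Let $z$ range over the lattice points with $Q_z=z+[0,1]^d\subset D_n$, and put $R_z=R(z,1)$. For $a\in Q_z$ and $s\le L$, (2) gives

$$v_i(\theta)\le F_{zi}:=\exp\{-(\|x_i-z\|-3R_z)_+^2/(2L^2)\}. \tag{10}$$

The sum $B_z=\sum_iF_{zi}^{2/3}\le C_LR_z^{d+1}U(z,1)$ has bounded moments for fixed $L$. By Lemma 4 with $\eta=1$ and Lemma 1,

$$\mathbf P\Big(\sup_{a\in Q_z,\,s\le L}|Z|>u\,\Big|\,\mathbf X\Big)\le CB_z^Ce^{-x/2}/n. \tag{11}$$

For an interior point $\zeta$ of $D$, put $z(\zeta)=\lfloor n^{1/d}\zeta\rfloor$. On bounded sets, the configuration $\{x_i-z(\zeta)\}$ converges in total variation to $\Pi_{p(\zeta)}$. For two different points $\zeta$, the convergence is joint and the limits are independent. We write averages $n^{-1}\sum_z$ as integrals over $\zeta$.

*Step 2: $L\le s\le\sigma$.* Put $\xi_i=(x_i-a)/s$. Differentiation shows that the Gram matrix of the partial derivatives of $v$ is

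$$G(\theta)=s^{-2}\operatorname{Cov}(\xi,\|\xi\|^2), \tag{12}$$

where the right side uses the covariance matrix of the vector $(\xi_i,\|\xi_i\|^2)$ under the weights $v_i^2$.

For $r=2^hL\le\sigma$, cover $D_n$ by $O(n/r^d)$ cubes of side $r$, each containing a point $o\in D_n$. Let $a$ lie in such a cube, let $s\in[r,2r]$, and write $R=R(o,r)$, $U=U(o,r)$. Then $S(\theta)\ge r^de^{-4R^2}$, so $v_i^2\le r^{-d}e^{-3\|\xi_i\|^2/4}$ whenever $\|\xi_i\|>4R$. Therefore

$$\sum_iv_i^2(1+\|\xi_i\|^4)\le C(R^4+U).$$

By (12), these vectors have covering number at most $C(R^4+U)^{(d+1)/2}\epsilon^{-d-1}$. Apply Lemma 1, take expectations, and sum over the cubes and over $r$. This gives

$$\mathbf P\Big(\sup_{\theta\in\mathbf H_n,\,s\ge L}|Z|>u\Big)\le CL^{-d}e^{-x/2}, \tag{13}$$

with $C$ independent of $L$.

*Step 3: $s\le1/L$.* In this step, $F_{zi}$ and $B_z$ are defined with $1$ in place of $L$. Let $\chi_z$ be the minimum over $a\in Q_z$ of the difference between the $(d+2)$th smallest and the smallest of the numbers $\|x_i-a\|^2$. Let $I$ index the $d+1$ inputs nearest to $a$. By (2),

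$$v_i\le e^{-L^2\chi_z/4}F_{zi}\qquad(i\notin I).$$

The inputs in $I$ lie within $3R_z$ of $z$, so there are at most $B_z^{d+1}$ possible sets $I$. By Lemmas 4 and 1, the conditional probability of an exceedance over $Q_z$ is at most $C_xB_z^C(e^{-L^2\chi_z/4}+1/u)/n$.

Almost surely, no $d+2$ Poisson points lie on a sphere. Thus $\chi_{z(\zeta)}$ converges in law to a positive variable. The Cauchy–Schwarz inequality and dominated convergence give

$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbf P\Big(\sup_{\theta\in\mathbf H_n,\,s\le1/L}|Z|>u\Big)=0. \tag{14}$$

*Step 4: the mean number of exceedances for $1/L\le s\le L$.* Let $\varphi$ be bounded and continuous. Let $E_z$ be the event that $Z^2>\beta_n+\varphi(m(\theta))$ somewhere on $\Omega_z=Q_z\times[1/L,L]$, and put $P_z=\mathbf P(E_z|\mathbf X)$. By (11), $nP_z$ has bounded moments.

Shift the origin to $z(\zeta)$. On any compact parameter box, the kernel $\sum_ig_\theta(x_i)g_{\theta'}(x_i)$ converges in law in $C^2$ to the corresponding sum over $\Pi_{p(\zeta)}$. Indeed, the points within radius $t$ converge in total variation, and the expected $C^2$ norm of the remaining sum tends to zero as $t\to\infty$, uniformly in $n$. The correlation of $Z$ and the marks converge with the kernel.

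The vectors $(1,\xi,\|\xi\|^2)$, $\xi\in\Pi_{p(\zeta)}$, span $\mathbf R^{d+2}$ almost surely. So the limiting correlation is below one off the diagonal, and its matrix $G$ is positive definite. By Skorokhod's representation and Lemma 5, $nP_{z(\zeta)}$ converges in law to the right side of (9), evaluated for the Poisson configuration. By (12), stationarity and scaling, this limit has mean

$$\pi^{-1-d/2}\int_{1/L}^Ls^{-d-1}\,\mathbf E\big[\Delta_\lambda e^{-\varphi(\zeta,\lambda,S_\lambda)/2}\big]\,ds,\qquad\lambda=p(\zeta)s^d .$$

Here $s^{-d-1}ds=p(\zeta)\lambda^{-2}d\lambda/d$. The limits at two different points $\zeta$ are independent. Dominated convergence for the first two moments of $\sum_zP_z=\int nP_{z(\zeta)}d\zeta$ now gives

$$\sum_zP_z\to I_L(\varphi):=\int_{\{L^{-d}\le\lambda/p(\zeta)\le L^d\}}e^{-\varphi/2}d\mu\quad\text{in probability}. \tag{15}$$

*Step 5: Poisson approximation.* Work on the event $\max_zR_z\le\ell^2$, whose probability tends to one. Define $\widetilde E_z$ as $E_z$, but drop from $Z=\sum v_iY_i$ the terms with $\|x_i-z\|>\ell^3$. By (10), this changes $Z^2$ by at most $1/n$ unless $\max|Y_i|>\ell$. The latter event has probability smaller than any power of $n$, and we disregard it. Applying (15) to $\varphi\pm\epsilon$ and letting $\epsilon\to0$, we obtain

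$$\sum_z\mathbf P(E_z\triangle\widetilde E_z|\mathbf X)\to0\quad\text{in probability}. \tag{16}$$

Put $\widetilde P_z=\mathbf P(\widetilde E_z|\mathbf X)$. Given $\mathbf X$, the event $\widetilde E_z$ is independent of the family of all $\widetilde E_{z'}$ with $\|z-z'\|>2\ell^3$. By [20, Theorem 1], the conditional probability that no $\widetilde E_z$ occurs differs from $\exp(-\sum\widetilde P_z)$ by at most

$$\sum_{\|z-z'\|\le2\ell^3}\widetilde P_z\widetilde P_{z'}+\sum_{0<\|z-z'\|\le2\ell^3}\mathbf P(\widetilde E_z\cap\widetilde E_{z'}|\mathbf X). \tag{17}$$

To bound (17), enlarge $\widetilde E_z$ to $\{\sup_{\Omega_z}|Z|>u\}$, where $u^2=\beta_n-\sup|\varphi|-1$. By (11), the first sum has mean $O(\ell^{3d}/n)$. In the second sum, the terms with a fixed difference $h=z'-z\ne0$ have total mean $o(1)$. This follows from the last assertion of Lemma 5, by the argument of Step 4.

For large $\|h\|$, (10) shows that vectors $v,v'$ from $\Omega_z,\Omega_{z'}$ satisfy

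$$0<\langle v,v'\rangle\le(B_z+B_{z'})\exp\{-(\|h\|/2-3\max(R_z,R_{z'}))_+^2/(2L^2)\}.$$

By the moment bounds, the right side exceeds $1/2$ with probability at most $C\|h\|^{-2d-2}$. By (11) and the Cauchy–Schwarz inequality, these configurations contribute at most $C\sum_{\|h\|>H}\|h\|^{-d-1}$ to the mean of the terms with $\|h\|>H$.

In the other configurations, $1\le\|v\pm v'\|^2\le3$. A joint exceedance then makes $|\langle\mathbf Y,w\rangle|>2u/\sqrt3$ for some $w=(v\pm v')/\|v\pm v'\|$. These vectors have covering number at most $C(B_zB_{z'})^C\epsilon^{-2d-2}$. By Lemma 1, each pair contributes $O(\ell^Cn^{-4/3})$ in mean, and there are $O(n\ell^{3d})$ pairs.

Letting $H\to\infty$, we find that (17) tends to zero in probability. With (15) and (16), this gives

$$\mathbf P(\text{no }E_z\text{ occurs})\to e^{-I_L(\varphi)}. \tag{18}$$

*Step 6: conclusion.* By (11) and (13) with $L=2$, the probability that $Z^2>\beta_n+x$ somewhere on $\mathbf H_n$ has upper limit at most $Ce^{-x/2}$. Choose $x$ so that this is at most $1/2$. Then (18) gives $I_L(x)\le\log2$ for every $L$, and hence $\kappa_d<\infty$. Also $\kappa_d>0$, because $\Delta_\lambda>0$.

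Letting $L\to\infty$ in (18), with (13) and (14), proves (a) for continuous $\varphi$. The event in (a) is monotone in $\varphi$. The general case follows by approximating $\varphi$ from above and below, in $L^1(\mu)$, by bounded continuous functions.

For (b), take $\varphi=-y$. By (13), (14) and (16), up to an error that vanishes as $n\to\infty$ and then $L\to\infty$, the event in (b) implies $\widetilde E_z\cap\widetilde E_{z'}$ for some pair with $2\ell^3<\|z-z'\|\le2\delta n^{1/d}$. There are $O(\delta^dn^2)$ such pairs, and the two events of each pair are conditionally independent. By (11), their total probability is at most $C_{L,y}\delta^d+o(1)$. Let $\delta\to0$ and then $L\to\infty$. □
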